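# A Sard Theorem for Higher-Order Variational Sets and Applications to Perturbation Maps in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask at how many values a variational set of a set-valued map can be smaller than the whole space. For an arbitrary map from a separable normed space to $\mathbb R^n$, we prove that, outside one Lebesgue null set of values, the variational sets of both types, of all orders and in all directions, equal $\mathbb R^n$. The underlying fact is that almost no point of a subset of $\mathbb R^n$ is the tip of a polynomial cusp lying in its complement. Next, let the ordering cone be closed, convex, pointed and solid, and let $n\ge2$. At almost every point of a Pareto front, with respect to $(n-1)$-dimensional measure, we obtain an exact formula for the variational sets of type 1 of the perturbation map whenever the profile map has a proto-variational set. No domination property is needed. Examples show the role of the assumptions.

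**Keywords** Variational sets · Critical values · Perturbation maps · Sensitivity analysis · Nikodym sets · Quaternionic Monge–Ampère equation

**Mathematics Subject Classification:** 49J53, 90C31, 28A75

## 1 Introduction

Sensitivity analysis in vector optimization describes the motion of optimal values through generalized derivatives of the perturbation map. Contingent derivatives were used for this purpose in [1, 2], and higher-order derivatives in [3, 4]. Variational sets were introduced in [5] and brought into sensitivity analysis by Anh and Khanh [6]. In these sets the parameter may approach its nominal value at any rate. This makes them large, which helps in necessary optimality conditions. However, a set that fills the space has no minima and carries no information. So it is natural to ask: *at how many values can some variational set, of some order and in some directions, be a proper subset of the objective space?*

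This is a question of Sard type. Ioffe's Sard theorem for set-valued maps [7] concerns metric regularity and requires a stratifiable graph. Results of Sard type for local minima are given in [8]. For arbitrary maps, the Lebesgue density theorem answers our question at order one, and continuity of translations answers it for directions fixed in advance. Both arguments fail at higher orders when the directions depend on the point. A variational set of order $m$ tests the map in a cusp of length $t$ and width $t^m$, which has negligible relative volume. Moreover, Nikodym [9] found a planar set of positive area such that through each of its points passes a line missing the rest of the set. We know of no earlier answer, even for order two in the plane.

We show that the exceptional values form a null set, for every map from a separable normed space to $\mathbb R^n$ (Theorem 4.1). The same geometric fact gives positive information on Pareto fronts. In [6, Theorem 4.1] only the minima of the variational sets of the perturbation map are determined, and the exact formula of [6, Theorem 4.3] concerns the weak perturbation map. Both results assume a domination property. Under a proto-variational assumption, we prove an exact formula for the Pareto map at almost every point of the front, without domination (Theorem 5.1).

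The proof uses an estimate of Kakeya type in $\mathbb R^{d+1}$ (Proposition 3.1). For $d=1$ it goes back to Córdoba [10]; see [11] for related bounds on truncated Nikodym sets. OpenAI [12] recently proved the Kakeya maximal conjecture in all dimensions by means of the quaternionic Monge–Ampère equation (see the exposition [13]). That bound, as quoted in [14, (4.1)], corresponds to a loss $(\log1/\delta)^{2d}$, whereas our argument needs the exponent $d$. We therefore prove the required estimate in full. The idea of using this equation belongs to [12], and we claim no originality for the method. We also use Nadjimzadah's lifting of polynomial curves to lines [15].

Sect. 2 collects the tools. Sect. 3 proves the theorem on cusps, and Sect. 4 deduces the Sard theorem. Sect. 5 treats perturbation maps and constrained problems. Sect. 6 contains final remarks.

## 2 Preliminaries

Let $U$ be a normed space and $F:U\rightrightarrows\mathbb R^n$. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, vol for Lebesgue measure, and $\mathcal H^s$ for Hausdorff measure. Put $\mathrm{cone}_+A=\{\lambda a:\lambda>0,\ a\in A\}$.

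**Definition 2.1** ([5, 6]) Let $(u_0,y_0)\in\mathrm{gr}F$, $m\in\mathbb N$, $v_1,\dots,v_{m-1}\in\mathbb R^n$, and $P(t)=y_0+tv_1+\dots+t^{m-1}v_{m-1}$. The variational sets of types 1 and 2 and the singular variational set are
$$V^m(F,u_0,y_0,v_1,\dots,v_{m-1})=\operatorname{Limsup}\ t^{-m}(F(u)-P(t)),$$
$$W^m(F,u_0,y_0,v_1,\dots,v_{m-1})=\operatorname{Limsup}\ t^{1-m}\big(\mathrm{cone}_+(F(u)-y_0)-v_1-\dots-t^{m-2}v_{m-1}\big),$$
$$V^{\infty(m)}(F,u_0,y_0,v_1,\dots,v_{m-1})=\operatorname{Limsup}\ \lambda t^{-m}(F(u)-P(t)).$$
These are Kuratowski–Painlevé upper limits as $u\to u_0$ in $\mathrm{dom}F$ and $t,\lambda\to0^+$. If the first one equals the corresponding lower limit, $F$ is said to have a *proto-variational set* of order $m$.

We abbreviate these sets to $V^m(F)$, etc. They are closed, and $V^m(F)\subseteq W^m(F)$.

Next, write a quaternion $q\in\mathbb H\cong\mathbb R^4$ as $\sum_{\alpha=0}^3q^\alpha e_\alpha$, where $(e_\alpha)=(1,i,j,k)$. Put $q'=(q^0,q^1)$ and $q''=(q^2,q^3)$. The quaternionic Hessian of a smooth real function $f$ on a domain in $\mathbb H^N$ is
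$$\mathsf Hf=\Big(\sum_{\alpha,\beta}e_\alpha\bar e_\beta\,\frac{\partial^2f}{\partial q_a^\alpha\,\partial q_b^\beta}\Big)_{a,b}.$$
This matrix is hyperhermitian, and its $a$th diagonal entry is the Laplacian of $f$ in $q_a$. We call $f$ *plurisubharmonic* (psh) iff $\mathsf Hf\ge0$. Let $\det$ be the Moore determinant, a homogeneous polynomial of degree $N$ on hyperhermitian matrices. Let $\mathcal D$ be the symmetric multilinear form with $\mathcal D(M,\dots,M)=\det M$. We use three facts from Alesker [16, 17].

**(Q1)** On real symmetric matrices, $\det$ is the usual determinant. One has $\det(XMX^*)=\det(XX^*)\det M$ for every quaternionic $N\times N$ matrix $X$. If $M\ge0$, then $\operatorname{tr}M\ge N(\det M)^{1/N}$. If $M_1,\dots,M_N\ge0$, then $\mathcal D(M_1,\dots,M_N)\ge0$.

**(Q2)** If $f_0,\dots,f_N$ are smooth and one of them has compact support, then $\int f_0\,\mathcal D(\mathsf Hf_1,\dots,\mathsf Hf_N)$ is symmetric in $f_0,\dots,f_N$.

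**(Q3)** If $B\subset\mathbb H^N$ is a Euclidean ball and $g\in C^\infty(\overline B)$ is positive, there is a psh $f\in C^\infty(\overline B)$ with $\det\mathsf Hf=g$ in $B$ and $f=0$ on $\partial B$.

The following is the quaternionic form of an inequality of Błocki [18].

**Proposition 2.1** *Let $f,f_1,\dots,f_N\in C^\infty(\overline B)$ be psh, with $f=0$ on $\partial B$ and $f_1\le0$. Then, for $p\in\mathbb N$,*
$$\int_B|f|^p\,\mathcal D(\mathsf Hf_1,\mathsf Hf_2,\dots,\mathsf Hf_N)\le p\int_B|f_1|\,|f|^{p-1}\,\mathcal D(\mathsf Hf,\mathsf Hf_2,\dots,\mathsf Hf_N).$$

*Proof* By the maximum principle, $f\le0$. Let $\kappa$ be smooth and convex on $[0,\infty)$, vanish near $0$, and satisfy $0\le\kappa'(s)\le ps^{p-1}$. Then $\kappa(-f)$ has compact support in $B$. Moreover,
$$\mathsf H[\kappa(-f)]=-\kappa'(-f)\,\mathsf Hf+\kappa''(-f)\,\zeta\zeta^*\ge-\kappa'(-f)\,\mathsf Hf,$$
where $\zeta_a=\sum_\alpha e_\alpha\,\partial f/\partial q_a^\alpha$. By (Q2), (Q1) and $f_1\le0$,
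$$\int\kappa(-f)\,\mathcal D(\mathsf Hf_1,\dots)=\int f_1\,\mathcal D(\mathsf H[\kappa(-f)],\dots)\le\int|f_1|\,\kappa'(-f)\,\mathcal D(\mathsf Hf,\dots).$$
Now let $\kappa(s)$ increase to $s^p$. □

## 3 Cusp Points of Subsets of Euclidean Spaces

**Definition 3.1** A point $y\in A\subseteq\mathbb R^n$ is a *cusp point* of $A$ iff there are $m\in\mathbb N$ and a polynomial curve $\gamma$ with $\gamma(0)=y$ such that
$$\liminf_{t\to0^+}t^{-m}\operatorname{dist}(\gamma(t),A)>0.$$

To show that such points are negligible, we begin with two estimates in one quaternionic variable. Fix $0<\delta\le1/9$ and $\delta\le t_1<t_2\le1/2$. Put
$$\varepsilon=\delta^2,\qquad L=\log(1/\delta),\qquad\Lambda=\log(t_2/t_1)\le L.$$
Choose a smooth $\phi$ on $\mathbb R^2$ with $\varepsilon^{-2}1_{\{|x|\le\varepsilon\}}\le\phi\le\varepsilon^{-2}1_{\{|x|\le2\varepsilon\}}$. Set
$$\psi=\phi*\log^+(\delta/|\cdot|),\qquad\omega=\phi+\delta^{-2}\psi.$$
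These functions are smooth, nonnegative and supported in the unit disc. We have $\Delta\psi\ge-2\pi\phi$, and $\psi(x)\ge\pi\log(\delta/(3\varepsilon))\ge L$ for $|x|\le\varepsilon$. Since $\int\log^+(\delta/|x|)\,dx=\pi\delta^2/2$,
$$\omega\le C\varepsilon^{-2},\qquad\int\omega\le C.\tag{1}$$

Define the following sets and measures in $\mathbb H$:
$$T=\{\tau:\ t_1\le\tau^0\le t_2,\ 0\le\tau^1\le\tau^0,\ |\tau''|\le\varepsilon\},\qquad d\mu=\varepsilon^{-2}(\tau^0)^{-2}1_T\,d\tau,$$
$$Q=\{q:\ |q^0|\le\delta,\ |q^1|\le1,\ |q''|\le\varepsilon\},\qquad d\nu_0=\delta^{-1}\varepsilon^{-2}1_Q\,dq,$$
$$d\nu=\delta^{-1}1_{\{|q^0|<2\delta,\ |q^1|<2\}}\,\omega(q'')\,dq.$$
Then $\mu(\mathbb H)=\pi\Lambda$, $\nu_0(\mathbb H)=4\pi$, $\nu_0\le\nu$ and $\nu(\mathbb H)\le C$. On $T$ we have $\tau^0\le|\tau|\le2\tau^0\le1$.

**Lemma 3.1** *Let $h\le0$ be smooth and subharmonic on $\{|q|\le4\}\subset\mathbb R^4$. Then, with an absolute constant $C$,*

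(i) $\varepsilon^2\int\Delta h\,d\mu\le C|h(0)|$;

(ii) $\int|h|\,d\mu\le CL|h(0)|$;

(iii) $L\varepsilon^2\int\Delta h\,d\nu_0\le C\int|h|\,d\nu$.

*Proof* Green's representation in the ball gives
$$|h(\tau)|=h_0(\tau)+\frac1{4\pi^2}\int\mathcal G(\tau,\zeta)\,\Delta h(\zeta)\,d\zeta.$$
Here $h_0\ge0$ is harmonic, $0\le\mathcal G(\tau,\zeta)\le|\tau-\zeta|^{-2}$, and $\mathcal G(0,\zeta)=|\zeta|^{-2}-1/16$. In particular, $\mathcal G(0,\zeta)\ge\frac34|\zeta|^{-2}$ for $|\zeta|\le2$.

(i) Take $\tau=0$ in the representation, and note that $\varepsilon^2d\mu\le4|\zeta|^{-2}1_T\,d\zeta$.

(ii) By Harnack's inequality, $h_0\le Ch_0(0)$ on $T$, and $\mathcal G(\cdot,\zeta)\le C\mathcal G(0,\zeta)$ on $T$ when $|\zeta|\ge2$. As $\mu(\mathbb H)\le\pi L$, it remains to prove
$$\int|\tau-\zeta|^{-2}\,d\mu(\tau)\le CL|\zeta|^{-2}\qquad(0<|\zeta|<2).$$
The region $|\tau-\zeta|\ge|\zeta|/2$ contributes at most $4\pi L|\zeta|^{-2}$. On the rest of $T$ we have $\tau^0\ge|\zeta|/4$, so the density of $\mu$ is at most $16|\zeta|^{-2}\varepsilon^{-2}$. Finally,
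$$\int_T|\tau-\zeta|^{-2}\,d\tau\le C\varepsilon^2L.$$
Indeed, the part of $T$ where $|\tau'-\zeta'|\le\varepsilon$ has volume $O(\varepsilon^4)$ and so contributes $O(\varepsilon^2)$. The remaining part contributes at most $2\pi^2\varepsilon^2\log(3/\varepsilon)$.

(iii) Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Put $\Psi(q)=\chi(q^0/\delta)\chi(q^1)\psi(q'')$. Then $\Psi\ge L$ on $Q$, and
$$\Delta\Psi\ge-C\,1_{\{|q^0|<2\delta,\ |q^1|<2\}}\,\omega(q'').$$
Hence
$$L\delta\varepsilon^2\int\Delta h\,d\nu_0\le\int\Psi\,\Delta h=\int h\,\Delta\Psi\le C\delta\int|h|\,d\nu.\qquad\square$$

**Proposition 3.1** *Let $d\in\mathbb N$, $R\ge1$, and let $\delta,t_1,t_2$ be as above. Let $E\subseteq[-R,R]^d$ and $\Omega\subseteq[t_1,t_2]\times\mathbb R^d$ be Borel sets. Suppose that for each $z\in E$ there is $\theta\in[-R,R]^d$ such that*
$$(t,z+t\theta+\xi)\in\Omega\quad\text{whenever }t_1\le t\le t_2\text{ and }|\xi|_\infty\le\delta.$$
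*Then, with $C$ depending only on $d$ and $R$,*
$$\operatorname{vol}(E)\,\Lambda^{d+1}\le C\,L^d\int_\Omega\frac{dt\,dz}{t}.\tag{2}$$

*Proof* Put $N=d+1$, and let $I$ be the integral in (2). We may assume $E\ne\emptyset$ and $I<\infty$; then $I>0$. Take a maximal set $z_1,\dots,z_J\in E$ whose mutual $|\cdot|_\infty$-distances are at least $4\delta$, with corresponding slopes $\theta_1,\dots,\theta_J$. Then $\operatorname{vol}(E)\le J(8\delta)^d$.

*Step 1: the auxiliary function.* Denote points of $\mathbb H\times\mathbb H^d$ by $(\tau,y)$. Let $B$ be an open ball centred at $0$ that contains all points $(\tau,z+\tau\theta+\xi)$ with $z,\theta\in[-R,R]^d$, $|\tau|\le4$ and all $|\xi_a|\le4$. Its radius $\rho$ can be taken to depend only on $d$ and $R$. Consider the compact set
$$\Sigma=\bigcup_{j=1}^J\{(\tau,z_j+\tau\theta_j+\xi):\ \tau\in T,\ \xi\in Q^d\}.$$
On $\Sigma$ we have
$$(\tau^0,y_1^0,\dots,y_d^0)\in\Omega,\qquad|y_a^1|\le R+1,\qquad|y_a''|\le(R+1)\varepsilon.$$
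Fubini's theorem gives $\int_\Sigma|\tau|^{-2}\le C\varepsilon^{2N}I$. Since $|\tau|^{-2}$ is integrable on $B$, there is a positive $g\in C^\infty(\overline B)$ with
$$g\ge\varepsilon^{-2N}\ \text{ on }\Sigma,\qquad\int_B|\tau|^{-2}g\le CI.$$
Let $f\le0$ be the solution given by (Q3), extended by zero outside $B$.

*Step 2: an upper bound on $\{\tau=0\}$.* For $x\in\mathbb R^2$, put
$$b_0(x)=\frac1{2\pi}\int\log\frac{|x-\tilde x|}{\rho+1}\,\omega(\tilde x)\,d\tilde x.$$
Then $\Delta b_0=\omega$, and (1) gives $-CL\le b_0(x)\le0$ for $|x|\le\rho$. Define
$$b(\tau,y)=\sum_{a=1}^db_0(y_a''),\qquad c_\sigma(\tau,y)=-(|\tau|^2+\sigma^2)^{-1}\quad(\sigma>0).$$
Their Hessians are
$$\mathsf Hb=\operatorname{diag}(0,\omega(y_1''),\dots,\omega(y_d'')),\qquad\mathsf Hc_\sigma=\operatorname{diag}(\Delta c_\sigma,0,\dots,0),$$
where $\Delta c_\sigma=8\sigma^2(|\tau|^2+\sigma^2)^{-3}$. Thus $b$ and $c_\sigma$ are psh.

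Apply Proposition 2.1 $d$ times with $f_1=b$ and $p=N,\dots,2$, and then once with $f_1=c_\sigma$ and $p=1$. This gives
$$\begin{aligned}\frac1N\int_B|f|^N\,\Delta c_\sigma\prod_a\omega(y_a'')&=\int_B|f|^N\,\mathcal D(\mathsf Hb,\dots,\mathsf Hb,\mathsf Hc_\sigma)\\&\le CL^d\int_B|f|\,\mathcal D(\mathsf Hf,\dots,\mathsf Hf,\mathsf Hc_\sigma)\\&\le CL^d\int_B|c_\sigma|\,g\ \le\ CL^dI.\end{aligned}$$
As $\sigma\to0$, $\Delta c_\sigma$ tends to $4\pi^2$ times the Dirac mass at $\tau=0$. Hence
$$\int_{\mathbb H^d}|f(0,y)|^N\prod_a\omega(y_a'')\,dy\le CL^dI.\tag{3}$$

*Step 3: a lower bound from each line.* Fix $j$ and put
$$\tilde f(\tau,\xi)=f(\tau,z_j+\tau\theta_j+\xi),\qquad\Phi_j=\int|f(0,z_j+\xi)|\,d\nu^{\otimes d}(\xi).$$
The linear part of this substitution is a real matrix $X$ of determinant one, and $\mathsf H\tilde f=X^T(\mathsf Hf)X$. So $\tilde f$ is subharmonic in each quaternionic variable. By (Q1),
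$$\Delta_\tau\tilde f+\sum_{a=1}^d\Delta_{\xi_a}\tilde f\ge N\varepsilon^{-2}\quad\text{on }T\times Q^d.\tag{4}$$
Lemma 3.1(i) in the variable $\tau$, together with $\nu_0\le\nu$, yields
$$\varepsilon^2\iint\Delta_\tau\tilde f\,d\mu\,d\nu_0^{\otimes d}\le C\Phi_j.$$
Lemma 3.1(iii) in $\xi_a$, followed by Lemma 3.1(ii) in $\tau$, yields
$$L\varepsilon^2\iint\Delta_{\xi_a}\tilde f\,d\mu\,d\nu_0^{\otimes d}\le C\iint|\tilde f|\,d\mu\,d\nu^{\otimes d}\le CL\Phi_j.$$
The factors $L$ cancel. Integrating (4) against $\mu\otimes\nu_0^{\otimes d}$, we obtain $\Lambda\le C\Phi_j$.

*Step 4: summation.* The sets $\{y:\ |y_a^0-(z_j)_a|<2\delta\text{ for all }a\}$ are pairwise disjoint. By Hölder's inequality and (3),
$$J\delta^d\Lambda^N\le C\delta^d\sum_j\Phi_j^N\le C\int|f(0,y)|^N\prod_a\omega(y_a'')\,dy\le CL^dI.$$
This proves (2). □

**Theorem 3.1** *The cusp points of an arbitrary set $A\subseteq\mathbb R^n$ form a Lebesgue null set.*

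*Proof* A cusp point of $A$ is a cusp point of the intersection of $\mathrm{cl}A$ with any closed ball containing that point. So we may assume that $A$ is compact.

For an integer $p\ge2$, let $E_p$ consist of those $y\in A$ that admit a curve $\gamma(t)=y+\sum_{i=1}^pt^iv_i$ with
$$|v_i|\le p\ \text{ for all }i,\qquad\operatorname{dist}(\gamma(t),A)\ge t^p\ \text{ for }0<t\le1/p.$$
Each $E_p$ is compact, and every cusp point lies in some $E_p$. We show that $\operatorname{vol}(E_p)=0$.

Let $d=np$. For $z=(z_1,\dots,z_p)\in(\mathbb R^n)^p$, put $\Pi_tz=\sum_{i=1}^pt^{i-1}z_i$. Let $E=E_p\times[0,1]^{d-n}$. Given $z\in E$, take the curve $\gamma$ belonging to $z_1$, and set $\theta_i=v_i-z_{i+1}$, where $z_{p+1}=0$. Then
$$\Pi_t(z+t\theta)=\gamma(t).$$
All these $z$ and $\theta$ lie in a fixed cube $[-R,R]^d$ with $R\ge1$.

For small $r>0$, choose $t_1=r^2$, $t_2=r$ and $\delta=r^{2p+1}$. If $t\in[t_1,t_2]$ and $|\xi|_\infty\le\delta$, then $|\Pi_t\xi|\le p\sqrt n\,\delta<t^p$. Consequently,
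$$\Pi_t(z+t\theta+\xi)\in A_r:=\{y\notin A:\ \operatorname{dist}(y,A)\le2p^2r\}.$$
Thus Proposition 3.1 applies with
$$\Omega=\{(t,z)\in[r^2,r]\times[-3R,3R]^d:\ \Pi_tz\in A_r\}.$$
Integrating first in $z_1$, we see that each $t$-section of $\Omega$ has volume at most $C\operatorname{vol}(A_r)$. Since $\Lambda=\log(1/r)$ and $L=(2p+1)\Lambda$, estimate (2) becomes
$$\operatorname{vol}(E_p)\,\Lambda^{d+1}\le C\,\Lambda^{d+1}\operatorname{vol}(A_r),$$
with $C$ independent of $r$. As $r\to0$, the bounded sets $A_r$ decrease to the empty set. Hence $\operatorname{vol}(E_p)=0$. □

**Remark 3.1** A set $A$ is *uniformly polynomially cuspidal* in the sense of [19] iff every point of $\mathrm{cl}A$ is the origin of a polynomial curve $\gamma$ with $\operatorname{dist}(\gamma(t),\mathbb R^n\setminus A)\ge ct^m$ on $(0,1]$. Here $c>0$, $m$ and a bound on the degree are fixed. Applying Theorem 3.1 to $\mathrm{cl}(\mathbb R^n\setminus A)$ shows that every such set has a boundary of measure zero.

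## 4 Critical Values of Set-Valued Maps

**Definition 4.1** A vector $y_0$ is a *critical value* of $F$ iff there are $u_0$ with $y_0\in F(u_0)$, $m\in\mathbb N$ and $v_1,\dots,v_{m-1}$ such that $V^m(F,u_0,y_0,v_1,\dots,v_{m-1})$ is not the whole space.

**Theorem 4.1** *Let $U$ be separable and $F:U\rightrightarrows\mathbb R^n$ be arbitrary. There is a Lebesgue null set $Z\subset\mathbb R^n$ such that the following hold whenever $(u_0,y_0)\in\mathrm{gr}F$ and $y_0\notin Z$.*

(i) *For every $C^\infty$ curve $\gamma$ with $\gamma(0)=y_0$, there are $u_k\to u_0$, $t_k\to0^+$ and $y_k\in F(u_k)$ with $|y_k-\gamma(t_k)|\le t_k^k$.*

(ii) *For all $m\in\mathbb N$ and all $v_1,\dots,v_{m-1}\in\mathbb R^n$,*
$$V^m(F,u_0,y_0,v_1,\dots,v_{m-1})=W^m(F,u_0,y_0,v_1,\dots,v_{m-1})=\mathbb R^n.$$

*In particular, the critical values of $F$ form a null set.*

*Proof* Let $\{O_i\}$ be a countable base of $U$, and let $Z$ be the union of the sets of cusp points of the sets $F(O_i)$. By Theorem 3.1, $Z$ is null.

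(i) Given $k$, choose $O_i\ni u_0$ of diameter less than $1/k$. The point $y_0$ belongs to $F(O_i)$ and is not a cusp point of it. Using the Taylor polynomial of $\gamma$ of order $k$, we get
$$\liminf_{t\to0^+}t^{-k}\operatorname{dist}(\gamma(t),F(O_i))=0.$$
This provides $t_k<1/k$, $u_k\in O_i$ and $y_k\in F(u_k)$ as required.

(ii) For any $v\in\mathbb R^n$, apply (i) to $\gamma(t)=P(t)+t^mv$. It follows that $v\in V^m(F)\subseteq W^m(F)$. □

The next examples show that the conclusion cannot be strengthened in two natural ways.

**Example 4.1** (critical values may have dimension $n$) Let $n\ge2$ and $1/m<\alpha<1$. By [20], there is an $\alpha$-Hölder function $\varphi$ on $[0,1]$ whose graph has Hausdorff dimension $2-\alpha$. Let $F(u)=\{(\varphi(u^1),u)\}$ for $u=(u^1,\dots,u^{n-1})\in[0,1]^{n-1}$, and let $F(u)$ be empty otherwise.

Take $v_1=(1,0,\dots,0)$. The Hölder condition implies that, for small $t>0$, the distance from $y_0+tv_1$ to the range of $F$ is at least $ct^{1/\alpha}$. Hence $V^m(F,u_0,y_0,v_1,0,\dots,0)=\emptyset$ at every point of the graph. The range has dimension $n-\alpha$. Placing such maps, with $\alpha\to0$, on separated cubes gives a map whose critical values have dimension $n$.

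**Example 4.2** (the curve need not be met) Let $A$ be a compact subset of positive area of Nikodym's set [9]. Let $F(u)=\{u\}$ for $u\in A$, and let $F(u)$ be empty otherwise. Through each $y_0\in A$ passes a line meeting $A$ only at $y_0$. So one cannot require $y_k=\gamma(t_k)$ in Theorem 4.1(i), even for straight lines.

Both assumptions on the spaces are needed.

**Example 4.3** (separability) Let $U$ be a Hilbert space with an orthonormal basis $\{u_y\}_{y\in\mathbb R^n}$. Put $F(u_y)=\{y\}$, and let $F$ be empty elsewhere. Then $V^1(F,u_y,y)=\{0\}$, so every value is critical.

**Example 4.4** (finite dimension) Let $F$ be constantly equal to
$$A=\{y\in\ell_2:\ |y^i|\le4^{-i}\text{ for all }i\},$$
and let $v_1=(1/i)_{i\in\mathbb N}$. For $y_0\in A$ and small $t$, the coordinate $i=\lceil\log_2(1/t)\rceil$ gives $\operatorname{dist}(y_0+tv_1,A)\ge t/i-2t^2$. Hence $V^2(F,u_0,y_0,v_1)=\emptyset$ for all $y_0\in A$. Yet $A$ has positive measure for the centred Gaussian law with independent coordinates of standard deviations $8^{-i}$.

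## 5 Applications to Perturbation Maps and Constrained Vector Optimization

In this section, $n\ge2$ and $K\subset\mathbb R^n$ is a closed convex pointed cone with $\mathrm{int}K\ne\emptyset$. A point $y\in A$ belongs to $\mathrm{Min}_KA$ iff $(A-y)\cap(-K)=\{0\}$, and to $\mathrm{WMin}_KA$ iff $(A-y)\cap(-\mathrm{int}K)=\emptyset$. The perturbation map and the weak perturbation map are
$$G(u)=\mathrm{Min}_KF(u),\qquad S(u)=\mathrm{WMin}_KF(u).$$

When $U$ is separable, Theorem 4.1 applies to $F$, $G$ and $S$. So, outside a null set of optimal values, both sides of the formulas in [6, Theorems 4.1 and 4.2] are empty. A single front $G(u_0)$ always has volume zero, however, and its natural measure is $\mathcal H^{n-1}$. Theorem 3.1 in dimension $n-1$ gives the following.

**Theorem 5.1** *Let $U$ be any normed space and $u_0\in U$. For $\mathcal H^{n-1}$-almost every $y_0\in G(u_0)$, the following hold for all $m\in\mathbb N$ and all $v_1,\dots,v_{m-1}$.*

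(i) *If $F+K$ has a proto-variational set of order $m$ in these directions, then*
$$V^m(G)=V^m(S)=\mathrm{WMin}_KV^m(F+K).$$

(ii) *If $F$ has a proto-variational set of order $m$ in these directions and $-\mathrm{int}K\not\subseteq V^{\infty(m)}(F)$, then*
$$V^m(G)=V^m(S)=\mathrm{WMin}_KV^m(F).$$

*Proof* For $e\in\mathrm{int}K$, let $\pi_e$ be the orthogonal projection onto $e^\perp$. Choose $r>0$ such that the closed ball of radius $r$ about $e$ lies in $\mathrm{int}K$. If two points of $S(u)$ differ by $p+se$ with $p\perp e$, then $r|s|\le|p|$, since otherwise one would strictly dominate the other. So $\pi_e$ has a Lipschitz inverse on $\pi_eS(u)$.

By Theorem 3.1, the points $y_0\in G(u_0)$ for which $\pi_ey_0$ is a cusp point of $\pi_eG(u_0)$ therefore form an $\mathcal H^{n-1}$-null set. We discard these sets for all $e$ in a countable dense subset of $\mathrm{int}K$.

Let $\Gamma=F+K$ in case (i) and $\Gamma=F$ in case (ii). Fix $e$ in the countable set. In case (ii), choose it so that $-e\notin V^{\infty(m)}(F)$, which is possible because this set is closed. In both cases, $G(u)\subseteq S(u)\subseteq\Gamma(u)$ and
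$$(S(u)-\Gamma(u))\cap\mathrm{int}K=\emptyset.\tag{5}$$

Clearly $V^m(G)\subseteq V^m(S)\subseteq V^m(\Gamma)$. We now argue as in [6, Proposition 4.1]. Let $v\in V^m(S)$ be attained along $(u_k,t_k)$. By the proto-variational property, every $v'\in V^m(\Gamma)$ is attained along the same sequence. So (5) excludes $v-v'\in\mathrm{int}K$. Thus $V^m(S)\subseteq\mathrm{WMin}_KV^m(\Gamma)$.

Conversely, let $v\in\mathrm{WMin}_KV^m(\Gamma)$ and $\gamma(t)=P(t)+t^mv$. Since $\pi_ey_0$ is not a cusp point, there are $t_k\to0^+$, $y_k\in G(u_0)$ and $s_k\in\mathbb R$ with
$$y_k=\gamma(t_k)+t_k^m\big(s_ke+o(1)\big).\tag{6}$$
The proto-variational property gives points $\gamma(t_k)+o(t_k^m)$ in $\Gamma(u_0)$. By (5), $\limsup s_k\le0$. Suppose that $s_k\le-\eta<0$ along a subsequence.

In case (i), adding $t_k^m(-\eta-s_k)e\in K$ to $y_k$ shows that $v-\eta e\in V^m(F+K)$. This contradicts the weak minimality of $v$.

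In case (ii), a finite cluster point $s$ of this subsequence gives $v+se\in V^m(F)$, with the same contradiction. If instead $s_k\to-\infty$, then taking $\lambda_k=1/|s_k|$ in (6) gives $-e\in V^{\infty(m)}(F)$, contrary to the choice of $e$.

Hence $s_k\to0$, and (6) shows that $v\in V^m(G)$. □

**Remark 5.1** Theorem 4.3 of [6] holds at every point, but it concerns only $S$ and assumes the weak domination property. Theorem 5.1 covers $G$ and drops that property, at the price of an exceptional set. It says nothing when $\mathcal H^{n-1}(G(u_0))=0$, just as Theorem 4.1 says nothing when the range of $F$ is null.

**Example 5.1** (the exceptional set is needed) Let $K=\mathbb R^n_+$, $e=(1,\dots,1)$, and let $A\subseteq e^\perp$ be nonempty. Put
$$F(u)=A\cup\{y:\ \langle e,y\rangle>0\}\quad\text{for all }u.$$
Then $F+K=F$ and $G(u)=A$. For $y_0\in A$ and directions in $e^\perp$, $F$ has the proto-variational set $\{v:\langle e,v\rangle\ge0\}$. The formula in Theorem 5.1(i) reads $V^m(G)=e^\perp$.

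It holds for all orders and all such directions exactly when $y_0$ is not a cusp point of $A$ in $e^\perp$. Thus Theorem 5.1 implies Theorem 3.1 in turn. Unless $A$ is dense in $e^\perp$, the domination property $F(u)\subseteq G(u)+K$ fails here.

**Example 5.2** (the proto-variational assumption is needed) Let $K=\mathbb R^2_+$ and $F(u)=\{y:\ y^1+y^2\ge-|u|\}$ for $u\in\mathbb R$. At $u_0=0$ and every $y_0\in G(0)$, we have $V^1(G)=\{v:\ v^1+v^2\le0\}$. On the other hand, $V^1(F+K)=\mathbb R^2$ has no weak minima.

The method also applies to the contingent derivatives
$$D^mF(w)=\operatorname*{Limsup}_{w'\to w,\ t\to0^+}t^{-m}\big(F(u_0+tw_1+\dots+t^{m-1}w_{m-1}+t^mw')-P(t)\big).$$
We call $F$ *semidifferentiable* for these data iff this upper limit equals the lower limit.

**Theorem 5.2** *Let $U=\mathbb R^p$. For almost every $u_0$ and $\mathcal H^{n-1}$-almost every $y_0\in G(u_0)$, the following holds for all $m$, all $(w_1,v_1),\dots,(w_{m-1},v_{m-1})$ and all $w$. If $F+K$ is semidifferentiable for these data, then*
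$$D^mG(w)=D^mS(w)=\mathrm{WMin}_KD^m(F+K)(w).$$

*Proof* Fix $e\in\mathrm{int}K$, and let $A=\{(u,\pi_ey):\ y\in G(u)\}$. Apply Theorem 3.1, Fubini's theorem and the Lipschitz property proved above. They show that, for almost every $u_0$ and $\mathcal H^{n-1}$-almost every $y_0\in G(u_0)$, the point $(u_0,\pi_ey_0)$ is not a cusp point of $A$.

The inclusions from left to right follow from (5) as before. For the converse, take $v\in\mathrm{WMin}_KD^m(F+K)(w)$ and $\gamma(t)=P(t)+t^mv$. Consider the curve
$$t\mapsto(u_0+tw_1+\dots+t^{m-1}w_{m-1}+t^mw,\ \pi_e\gamma(t)).$$
The absence of a cusp gives (6) with $y_k\in G(u_k)$, where $u_k=u_0+t_kw_1+\dots+t_k^{m-1}w_{m-1}+t_k^mw'_k$ and $w'_k\to w$. Semidifferentiability gives points $\gamma(t_k)+o(t_k^m)$ in $F(u_k)+K$. The argument of case (i) then yields $s_k\to0$, so $v\in D^mG(w)$. □

Finally, consider the constrained problem
$$\mathrm{Min}_K\ f(x,u)\quad\text{subject to }x\in X(u).\tag{7}$$
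Here $U$ and $W$ are separable normed spaces, while $f:W\times U\to\mathbb R^n$ and $X:U\rightrightarrows W$ are arbitrary. Theorems 5.1 and 5.2 apply, under their stated assumptions, to $F(u)=f(X(u),u)$. We also obtain a statement about efficient solutions.

**Corollary 5.1** *For almost every $y_0\in\mathbb R^n$, the following holds. Let $x_0$ be any efficient solution of (7), at any parameter $u_0$, with $f(x_0,u_0)=y_0$. Let $\gamma$ be any $C^\infty$ curve with $\gamma(0)=y_0$. Then there are $t_k\to0^+$, $u_k\to u_0$ and efficient solutions $x_k\to x_0$ at $u_k$ such that $|f(x_k,u_k)-\gamma(t_k)|\le t_k^k$.*

*Proof* Apply Theorem 4.1(i) to the map on $W\times U$ whose value is $\{f(x,u)\}$ if $x$ is efficient at $u$, and empty otherwise. □

## 6 Conclusion

For a separable parameter space and finitely many objectives, variational sets of every order carry information only on a null set of values, whatever the map. Applied along a Pareto front, the same fact gives exact formulas for the perturbation map almost everywhere, under a proto-variational or semidifferentiability assumption.

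Two quantitative questions remain. We do not know the largest Hausdorff dimension of the critical values of a fixed order $m\ge2$; Example 4.1 shows that it is at least $n-1/m$ when $n\ge2$. Nor do we know exactly how thin the cusps must be before a set of positive measure can have one at each of its points.
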